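# Does a Small Diameter Keep GNNs Shallow? Planar Graphs of Degree Three and Logarithmic Diameter Can Need $n^{1-\varepsilon}$ Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Neural Network (GNN) with injective message passing matches the Weisfeiler-Lehman (1-WL) test if it has as many layers as the test needs rounds. A recent paper proposes choosing this depth from the topology of the input. It recommends $O(\log n)$ layers for molecular graphs, citing their bounded degree, low diameter and frequent planarity. We show that these properties do not justify the rule in the worst case. For every $\varepsilon>0$ and infinitely many $n$, we construct two unlabeled, 2-connected, planar $n$-node graphs of maximum degree three and diameter $O_\varepsilon(\log n)$ that 1-WL distinguishes, but only after at least $n^{1-\varepsilon}$ rounds. The bound holds even if every layer sees the entire colored ball around each node, out to a $1-\varepsilon$ fraction of the graph's radius. We also find a setting in which diameter does control depth. On a 3-connected planar graph of maximum degree $\Delta$ and diameter $D$, once three nodes of one face have unique colors, 1-WL separates all nodes within $O(\Delta^2D^3)$ rounds. This is tight for $\Delta\ge4$.

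## 1 Introduction

Message passing (MP) GNNs are a standard tool for learning on molecules and networks. Their power to distinguish graphs is bounded by the 1-WL test, and injective layers attain this bound [17, 14]. The correspondence holds round by round, so even an injective network must be deep enough.

The paper *Does Depth Really Hurt GNNs?* [1] builds an architecture on this observation. A shallow stack of injective MP layers encodes the structure, and a deep stack of node-wise layers then learns features. Its Proposition 3 gives a general bound of $O(n)$ MP layers, and its Proposition 4 improves this to the order of the diameter for balanced binary trees and grids. It then suggests the diameter as one guide to depth. Its Remark 3 recommends $O(\log n)$ layers for molecular graphs on the grounds of bounded degree, low diameter and planarity.

How far can the $O(n)$ bound be improved under these hypotheses? Any two of them allow linear depth for simple reasons. A path is planar and has bounded degree. A path with a universal node is planar and has diameter two. For the remaining pair, take two paths $(u_i)$ and $(v_i)$ with $u_0$ marked, give each pair $u_i,v_i$ a common neighbor, and make these neighbors the leaves of a balanced binary tree. The tree shortens distances without helping to tell $u_i$ from $v_i$. It also creates a large $K_{3,k}$ minor, so one might hope that planarity rules out this kind of delay.

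We show that it does not, and we give conditions under which the delay is only polynomial. Our contributions are:

- **Near-Linear Depth at Logarithmic Diameter.** On unlabeled 2-connected planar graphs of maximum degree three and treewidth at most three, matching 1-WL can take $n^{1-\varepsilon}$ layers at diameter $O_\varepsilon(\log n)$, and $\Omega_\varepsilon(n)$ layers at diameter $O_\varepsilon(n^\varepsilon)$. In terms of the diameter $D$ alone, the worst case is $2^{\Theta(D)}$.
- **A Sharp Locality Threshold.** The $n^{1-\varepsilon}$ bound holds for arbitrary layers that see colored balls of $1-\varepsilon$ times the radius of the graph. At the full radius, one layer suffices.
- **A Tight Depth Rule under 3-Connectivity.** On 3-connected planar graphs with three uniquely colored nodes on one face, separating all nodes takes $\Theta(\Delta^2D^3)$ rounds in the worst case, for degree bound $\Delta\ge4$.

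These are worst-case results. We make no claim about the depth needed on any particular dataset.

## 2 Related Work

**Iteration Number of 1-WL.** Krebs and Verbitsky [13] showed that 1-WL can need $(1-o(1))n$ rounds, and Kiefer and McKay [11] found graphs that need $n-1$ rounds to stabilize. These bounds are in terms of $n$ alone. For planar graphs, WL of some fixed higher dimension needs only $O(\log n)$ rounds [8]. To our knowledge, no superpolynomial gap between diameter and 1-WL rounds was known for planar graphs of bounded degree.

**Depth and Diameter.** When each node numbers its incident edges, $O(D+D\log(n/D))$ rounds suffice for stabilization [10], and this is tight [5]. At logarithmic diameter this is $O(\log^2n)$. Our lower bound shows that without such port numbers the depth can be almost linear, even in the plane.

**Refinement Gadgets.** Our smallest gadget adapts the familiar pair decalin and bicyclopentyl, and it resembles the twist of Cai, Fürer and Immerman [3]. Gadgets that trigger one another in sequence appear in [6, 7, 2]. The new ingredient is a planar composition that adds delays while increasing the radius by only a constant.

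**Marked Planar Graphs.** With one marked node, 1-WL distinguishes connected outerplanar graphs from one another [4]. Kiefer, Ponomarenko and Schweitzer [12] used the convergence of Tutte's spring embedding to show that three marked nodes on a face let 1-WL separate all nodes of a 3-connected planar graph. We determine how many rounds this takes. Our proof borrows from Neuen [16] and Grohe, Neuen and Wiebking [9] the idea of building a forbidden minor from color classes. Those arguments use stable colorings, so we add a shortening step that works after boundedly many rounds.

## 3 Preliminaries

Graphs are finite, simple and undirected. The *radius* of a graph is the least $\rho$ such that some node is within distance $\rho$ of all others. The diameter is at most twice the radius.

**Weisfeiler-Lehman Test.** From an initial coloring $\chi^{(0)}$, 1-WL computes
$$\chi^{(t+1)}(v)=\big(\chi^{(t)}(v),\{\!\{\chi^{(t)}(u):u\in\mathcal N(v)\}\!\}\big).$$
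It distinguishes two graphs if their color multisets differ in some round. For $n$-node graphs, $2n$ rounds suffice. We write $u\sim_tv$ if $\chi^{(t)}(u)=\chi^{(t)}(v)$, and $[v]_t$ for the class of $v$. Classes shrink as $t$ grows. For $t\ge1$,
$$u\sim_tv\ \text{ and }\ u'\in\mathcal N(u)\quad\Longrightarrow\quad u'\sim_{t-1}v'\ \text{ for some }v'\in\mathcal N(v).\tag{1}$$

**Local Layers.** The *$R$-ball* of $v$ is the subgraph induced on the nodes within distance $R$ of $v$, rooted at $v$. In an *$R$-local layer*, the new embedding of $v$ is an arbitrary function of two inputs:

- the isomorphism type of its $R$-ball, colored by the current embeddings;
- the multiset of current embeddings in the whole graph.

An MP layer is 1-local, with or without a global readout. Larger $R$ covers multi-hop aggregation, local substructure counts and ego-network encoders. Node-wise layers can be absorbed into adjacent layers and are not counted. Global positional encodings and higher-order GNNs are not covered. As in [1], a network distinguishes two graphs if its multisets of final embeddings differ.

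## 4 Near-Linear Depth at Logarithmic Diameter

We build blocks with two special nodes, called *poles*. Each block hides a bit, which becomes visible only some time after the poles have been told apart. Two blocks with opposite bits can then be used to tell apart the poles of a third. All proofs are in Appendix A.

### 4.1 Blocks that Hide a Bit

Fix $R\ge1$ and put $\ell=R+1$. For each ordered full binary tree $T$ and each *bit* $e\in\{0,1\}$, we define a block $B^e(T)$ with poles $x,y$.

If $T$ is a single leaf, the block is called a *cell*. Take a hexagon $x\,a_0\,b_0\,y\,b_1\,a_1$. At each of $a_0,a_1,b_0,b_1$ attach an *arm*, which is a path of $\ell$ new nodes at *depths* $1,\dots,\ell$. Its last node is its *tip*. Add two *closing edges*:

- for $e=0$, join the tips of $a_0$ and $a_1$, and those of $b_0$ and $b_1$;
- for $e=1$, join the tips of $a_0$ and $b_0$, and those of $a_1$ and $b_1$.

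If $T$ has left subtree $T'$ and right subtree $T''$, take an octagon $x\,a_0\,o_0\,b_0\,y\,b_1\,o_1\,a_1$. For $j=0,1$, add a *left block* $B^j(T')$ and join its poles to $a_j$ and $b_j$, respectively. Add a *right block* $B^e(T'')$ and join its poles to $o_0$ and $o_1$, respectively.

```
        B^0(T')
       /       \
     a0 -- o0 -- b0
    /      |       \
   x    B^e(T'')    y
    \      |       /
     a1 -- o1 -- b1
       \       /
        B^1(T')
```

The graph $G^e(T)$ consists of $B^e(T)$ and a *handle*, which has four new nodes $p,q,q',s$ and the edges $xp,\ pq,\ qq',\ qs,\ sq',\ q'y$. Throughout this section, initial features are either identical, or identical except for three private labels on $q,q',s$.

For $r\ge2$, let $T_0$ be a leaf, and let $T_h=(T_{h-1},(T_{h-1},(\dots,T_{h-1})))$ contain $r$ copies of $T_{h-1}$. Then $T_h$ has $r^h$ leaves.

**Proposition 1.** *Each $G^e(T)$ is 2-connected, has maximum degree three and treewidth at most three, and has a plane drawing in which $qq's$ bounds a face. For $h\ge1$, the graph $G^e(T_h)$ has $(4R+14)(2r-1)^h$ nodes and radius at most $R+3rh$.*

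### 4.2 Revealing One Leaf per Layer

The handle separates $x$ from $y$. This eventually exposes the bits of the left blocks, which separates $o_0$ from $o_1$ and starts the same process in the right block.

**Proposition 2.** *For every $T$, 1-WL distinguishes $G^0(T)$ from $G^1(T)$.*

Until the left bits are exposed, the two left blocks are interchangeable, and so are the poles of the right block. The leaves of $T$ must therefore be resolved one after another.

**Proposition 3.** *If $T$ has $M$ leaves, no network with fewer than $M$ $R$-local layers distinguishes $G^0(T)$ from $G^1(T)$.*

### 4.3 Limits of Topology-Aware Depth

Applying Propositions 1–3 to $T_h$ gives our main result.

**Theorem 1.** *For all integers $R,h\ge1$ and $r\ge2$, there are two 2-connected planar graphs of maximum degree three and treewidth at most three, each with $n=(4R+14)(2r-1)^h$ nodes and radius at most $R+3rh$, with the following property. From identical initial features, 1-WL distinguishes them, but no network with fewer than $r^h$ $R$-local layers does. This remains true when the nodes of a specified triangular face receive unique labels.*

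**Corollary 1.** *Fix $\varepsilon\in(0,1)$. On this class of graphs, distinguishing all pairs that 1-WL distinguishes requires:*

1. *for infinitely many $n$, at least $n^{1-\varepsilon}$ layers at diameter $O_\varepsilon(\log n)$, even with $R$-local layers for some $R$ that is at least $1-\varepsilon$ times the radius of both graphs;*
2. *for infinitely many $n$, $\Omega_\varepsilon(n)$ MP layers at diameter $O_\varepsilon(n^\varepsilon)$;*
3. *$2^{\Omega(D)}$ MP layers at diameter at most $D$, while $2^{O(D)}$ injective MP layers suffice.*

**Remark 1.** The exponent in the $O(n)$ bound of [1] therefore cannot be lowered by assuming bounded degree, planarity and logarithmic diameter together. The lower bound allows any width and any training, and a deeper node-wise stack does not affect it.

**Remark 2.** The factor $1-\varepsilon$ on the radius cannot be replaced by $1$. If $R$ reaches the radius, some $R$-ball is the whole graph, and one layer distinguishes it from every non-isomorphic graph of the same order.

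## 5 A Tight Depth Rule for 3-Connected Planar Graphs

Every block above is attached by only two edges. We now exclude such cuts. Three nodes on a common face are called *anchors* if each has a color shared with no other node. They may be marked in the input or singled out by earlier rounds. All proofs are in Appendix B.

### 5.1 From Short Fans to Few Rounds

A *fan* from a non-anchor node $u$ consists of three paths, one to each anchor, that pairwise share only $u$. Its *size* is its number of edges.

**Proposition 4.** *In a plane graph with anchors at round $0$, if $u$ has a fan of size $\lambda$, then $[u]_\lambda=\{u\}$.*

**Proposition 5.** *In a 3-connected graph of maximum degree at most $\Delta$ and diameter at most $D$, every non-anchor node has a fan of size less than $4\Delta^2D^2(D+3)$.*

### 5.2 A Matching Example

In a mirror-symmetric tube, each of the two lines fixed by the mirror can carry a shortcut that does not help to separate mirror images. Each shortcut lengthens the tube by a factor of order $\Delta D$ at the same order of diameter.

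**Proposition 6.** *For all integers $k,r\ge1$, there is a 3-connected planar graph with anchors at round $0$, maximum degree at most $2k+2$ and diameter at most $6r+6$, on which 1-WL needs at least $k^2r^3$ rounds to separate all nodes.*

Together, Propositions 4–6 determine the worst case up to a constant factor.

**Theorem 2.** *Let $G$ be a colored 3-connected planar graph of maximum degree at most $\Delta$ and diameter at most $D$ that has anchors at round $t_0$. After $t_0+4\Delta^2D^2(D+3)$ rounds, all nodes have distinct colors. One further round distinguishes $G$ from every non-isomorphic colored graph.*

*For all $\Delta\ge4$ and $D\ge12$, some such graph with $t_0=0$ needs at least $(\lfloor\Delta/2\rfloor-1)^2(\lfloor D/6\rfloor-1)^3$ rounds to separate all nodes.*

**Remark 3.** Theorem 1 also allows anchors. For anchored planar graphs of bounded degree, passing from 2-connectivity to 3-connectivity thus lowers the worst-case distinguishing depth from $2^{\Theta(D)}$ to $O(D^3)$.

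## 6 Conclusion

Bounded degree, planarity and logarithmic diameter do not guarantee that a shallow MP stack matches 1-WL. The required depth can be $n^{1-\varepsilon}$, even for much stronger local layers. With 3-connectivity and three anchors, a rule based on diameter does hold, and its worst-case order is $\Delta^2D^3$. We leave open whether linear depth can be necessary for bounded-degree planar graphs of logarithmic diameter. We also leave open whether a bound polynomial in $\Delta$ and $D$ holds for treewidth two, or for 3-connected planar graphs without anchors.

## A Proofs for Section 4

### A.1 Structure and Size (Proposition 1)

Arm nodes and the nodes $p,s$ have degree two. All other nodes have degree three.

Call a graph *good* if it is planar, 2-connected and of treewidth at most three. We show by induction that every block becomes good when the edge $xy$ is added.

For a cell, the result is a subdivided triangular prism if $e=0$, and a 2-connected series-parallel graph if $e=1$. Both are good.

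For the inductive step, consider the octagon with the chords $a_0b_0$, $a_1b_1$, $o_0o_1$ and $xy$. It is 2-connected. It is planar, with $o_0o_1$ drawn inside and the other chords outside. It has a tree decomposition with central bag $\{x,y,o_0,o_1\}$ and, for each $j$, a branch with bags $\{x,y,o_j,b_j\}$ and $\{x,o_j,b_j,a_j\}$. So it is good.

Replacing an edge by a smaller block and its two attaching edges is a 2-sum with a subdivision of a good graph, and this preserves goodness. Replacing the first three chords completes the induction. Likewise, $G^e(T)$ arises from the good graph with edges $pq,qq',qs,sq',pq'$ by replacing $pq'$. Drawing $s$ alongside the edge $qq'$ makes $qq's$ a face.

Let $n(T)$ be the order of $G^e(T)$, so that the block has $n(T)-4$ nodes. A leaf gives $n=4\ell+10=4R+14$, and the recursion gives $n(T)=2n(T')+n(T'')$. Hence $n(T_h)=(2r-1)\,n(T_{h-1})$.

The tree $T_h$ has height $(r-1)h$. From the first pole of a block, the first pole of each child block is within distance $3$, and the octagon is within distance $4$. A cell lies within distance $R+3$ of its first pole, and the handle lies within distance $3$ of the top pole $x$. The radius is therefore at most $3(r-1)h+R+3\le R+3rh$. ∎

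### A.2 1-WL Distinguishes the Pair (Proposition 2)

Let $G=G^0(T)\sqcup G^1(T)$. It suffices to treat identical features, since labels only refine the coloring. Call a node set *definable* if it is a union of stable 1-WL classes of $G$. Definable sets are closed under Boolean operations. If $U$ and $U'$ are definable, then so are:

- the set of nodes with exactly $k$ neighbors in $U$, for any $k$;
- the union of the components of $G[U']$ that meet $U$.

For a vertex $w$ of $T$, a block has *type $w$* if it was built from the subtree at $w$. Let $I_w$ be the union of these blocks, and let $P_w$ be the set of their poles. The blocks of type $w$ are the components of $G[I_w]$.

**All sets $I_w$ and $P_w$ are definable.** The nodes $p,s$ are exactly the degree-two nodes with no degree-two neighbor. Only $q$ is adjacent to two of them, and the handle consists of $q$ and its neighbors. This defines $I_w$ and $P_w$ at the root. It also defines the top pole $x$, as the one adjacent to $\{p,s\}$.

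Suppose $I_w$ and $P_w$ are definable. The set $A_w=\mathcal N(P_w)\cap I_w$ consists of the nodes $a_j,b_j$. If $w$ is not a leaf, the set $O_w$ of nodes outside $P_w$ with two neighbors in $A_w$ consists of the nodes $o_j$. Deleting the octagons from $I_w$ leaves the child blocks as components. The left ones are those adjacent to $A_w$, the right ones are those adjacent to $O_w$, and their poles are their nodes adjacent to an octagon. This proves the claim by induction from the root.

**Bits are definable.** Let $Z_w$ be the union of the type-$w$ blocks with bit $0$. We show by induction from the leaves that $Z_w$ is definable whenever some definable $X\subseteq P_w$ contains exactly one pole of each type-$w$ block.

Let $w$ be a leaf. In each cell, $\mathcal N(X)\cap A_w$ is $\{a_0,a_1\}$ or $\{b_0,b_1\}$. Following these two arms one depth at a time defines their tips. The two tips are adjacent exactly when the bit is $0$. Hence $Z_w$ is definable.

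Let $w$ have left child $w'$ and right child $w''$. The neighbors of $\mathcal N(X)\cap A_w$ in $P_{w'}$ comprise exactly one pole of each left block, so $Z_{w'}$ is definable. Taking neighbors successively in $A_w$, $O_w$ and $P_{w''}$ defines the nodes $a_0,b_0$, then the nodes $o_0$, and then exactly one pole of each right block. So $Z_{w''}$ is definable. A block has the same bit as its right block, so $Z_w$ is definable too.

At the root, take $X$ to be the two top poles $x$. We obtain a nonempty definable set contained in $G^0(T)$. The stable color multisets of the two graphs therefore differ. ∎

### A.3 The Delay (Proposition 3)

Number the leaves of $T$ as $1,\dots,M$ from left to right. The *index* of a cell is the number of its leaf. The *skeleton* of a block or graph is obtained by deleting all closing edges. By induction, two blocks of the same type with opposite bits have the same skeleton. They differ only in the bit of one cell, whose index is the last leaf of their subtree.

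Let $G=G^0(T)\sqcup G^1(T)$. Let $\Gamma_t$ be the group of automorphisms of the skeleton of $G$ that

- preserve the names $p,q,q',s$ of handle nodes;
- map each cell onto a cell of the same index, with poles going to poles;
- preserve the bits of all cells of index at most $t$.

Then $\Gamma_0\supseteq\Gamma_1\supseteq\cdots$, and the natural exchange of $G^0(T)$ and $G^1(T)$ lies in $\Gamma_{M-1}$.

Bit $0$ joins arms attached next to a common pole, and bit $1$ joins arms attached at adjacent nodes. So every map in $\Gamma_0$ carries the closing edges for bit $e$ in one cell to the positions of the closing edges for bit $e$ in its image.

**Lemma 1.** *If a cell has index $i\ge t+2$, its stabilizer in $\Gamma_t$ is transitive on its four arms.*

*Proof.* Every block has an automorphism $\rho$ that exchanges its poles and maps every cell to itself. In a cell, $\rho$ is given by $x\leftrightarrow y$ and $a_j\leftrightarrow b_j$, extended along the arms. In a larger block, it makes the same exchanges on the octagon, acts as $\rho$ on both left blocks, and fixes $o_0$, $o_1$ and the right block pointwise. Thus $\rho$ exchanges the poles of every block reached by left steps alone.

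Let $C$ be the given cell. Since $i\ge2$, it lies in some right block, possibly $C$ itself. Let $B$ be the smallest one. Then $C$ is reached from $B$ by left steps alone, and the last leaf of the two left siblings of $B$ is $i-1$.

In the parent of $B$, reflect the octagon by exchanging the subscripts $0$ and $1$. Exchange the two left blocks through their common skeleton, and apply $\rho$ to $B$. Fix everything else. This map changes bits only at index $i-1>t$, so it lies in $\Gamma_t$. It exchanges the arms of $C$ at $a_j$ and $b_j$.

Exchanging the subscripts inside $C$ alone also defines a map in $\Gamma_t$. The two maps together act transitively on the arms. ∎

**Lemma 2.** *Suppose two graphs have the skeleton of $G$ and differ only in the bit of one cell $C$. Give them a common coloring that depends only on depth on the arms of $C$. Then every node has isomorphic colored $R$-balls in the two graphs.*

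*Proof.* Let $H$ be either graph with the closing edges of $C$ removed. If $v$ is not on an arm of $C$, all tips of $C$ are at distance at least $\ell>R$. Both balls then equal the ball in $H$.

Let $v$ have depth $j$ on an arm of $C$. In $H$, paths of length at most $R$ from $v$ reach the other arms only at depths at most $R-j-1$. A path of length at most $R$ that uses a closing edge of $C$ must leave through the tip of $v$'s own arm. It reaches the partner tip after at least $\ell-j+1$ steps. It can then descend the partner arm only as far as depth
$$\ell-\big(R-(\ell-j+1)\big)=R+3-j\ge2.$$

In either graph, the ball is therefore the ball in $H$ together with a possibly empty path attached at the tip of $v$'s arm. This path consists of the partner arm's nodes of depths $\ell,\dots,R+3-j$, and it has no other neighbor in the ball. Its length and colors do not depend on which arm is the partner. ∎

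Now fix a network of $R$-local layers, and let $f_t$ be its embedding on $G$ after $t$ layers. We claim that
$$f_t(\gamma v)=f_t(v)\qquad\text{for all nodes }v,\ \ \gamma\in\Gamma_t,\ \ 0\le t\le M-1.\tag{2}$$
This holds for $t=0$. Assume it for some $t\le M-2$, and let $\gamma\in\Gamma_{t+1}$.

Let $G'$ be the graph on the same nodes in which $uv$ is an edge exactly when $\gamma u\,\gamma v$ is an edge of $G$. By (2), $\gamma$ is an isomorphism from $(G',f_t)$ to $(G,f_t)$.

The graph $G'$ differs from $G$ only in the bits of cells of index at least $t+2$. By Lemma 1 and (2), $f_t$ depends only on depth on the arms of each such cell. Applying Lemma 2 to one cell at a time shows that $v$ has isomorphic colored balls in $G$ and $G'$. Hence $v$ and $\gamma v$ have isomorphic colored balls in $G$.

The multisets of $f_t$ on $G^0(T)$ and $G^1(T)$ also agree, because their exchange lies in $\Gamma_t$. Both inputs to the next layer are thus the same at $v$ and $\gamma v$, which proves (2) for $t+1$.

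Applying (2) to the exchange shows that the two embedding multisets agree for every $t\le M-1$. ∎

### A.4 Choice of Parameters (Corollary 1)

For part 1, fix $r$ with $\log r/\log(2r-1)>1-\varepsilon$, put $R=\lceil3rh/\varepsilon\rceil$, and let $h\to\infty$. Then $\log n=h\log(2r-1)+O_\varepsilon(\log h)$, so $r^h\ge n^{1-\varepsilon}$ for large $h$. The radius is at most $(1+\varepsilon)R=O_\varepsilon(\log n)$.

For part 2, put $R=1$ and $h=\lceil1/\varepsilon\rceil$, and let $r\to\infty$. Then $r^h\ge n/(18\cdot2^h)$, and the diameter is at most $2+6hn^{1/h}$.

For part 3, put $R=1$, $r=2$ and $h=\lfloor(D-2)/12\rfloor$, where $D\ge14$. For the upper bound, a graph of maximum degree three and diameter at most $D$ has fewer than $3\cdot2^D$ nodes, and $2n$ rounds suffice. ∎

## B Proofs for Section 5

### B.1 Fans Bound the Number of Rounds (Proposition 4)

Let $a,b,c$ be the anchors. Call two nodes *$t$-linked* if some edge joins their round-$t$ classes. Nodes that are $t$-linked are also $t'$-linked for all $t'\le t$.

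A *tripod of size $\lambda$* consists of a center $z$ and three nonempty *legs*
$$(a_1,\dots,a_\alpha=a),\qquad(b_1,\dots,b_\beta=b),\qquad(c_1,\dots,c_\delta=c),$$
with $\alpha+\beta+\delta=\lambda$. We require that all $\lambda+1$ nodes be distinct, that $z$ be $\lambda$-linked to the first node of each leg, and that consecutive nodes of a leg be $\lambda$-linked. The tripod is *bad* if $[z]_\lambda\ne\{z\}$. Every fan is a tripod, so it suffices to show that no tripod is bad.

Take a bad tripod of minimum size, and choose $z'\ne z$ with $z'\sim_\lambda z$. Put
$$A^*=\bigcup_{i=1}^{\alpha}[a_i]_{\lambda-i},$$
and define $B^*$ and $C^*$ in the same way.

**The three sets avoid $z$ and $z'$.** Otherwise, say, $a_i\sim_{\lambda-i}z$. Since $a_i\ne z$, the node $a_i$ is not an anchor, so $i<\alpha$. Deleting $a_1,\dots,a_i$ gives a bad tripod of size $\lambda-i$, contradicting minimality.

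**The three sets are pairwise disjoint.** Otherwise, say, $[a_i]_{\lambda-i}$ meets $[b_j]_{\lambda-j}$ with $i\ge j$. Then $a_i\sim_{\lambda-i}b_j$. These two nodes are distinct, so neither is an anchor. Take $a_i$ as a new center, with legs
$$(a_{i+1},\dots,a_\alpha),\qquad(b_{j+1},\dots,b_\beta),\qquad(b_{j-1},\dots,b_1,z,c_1,\dots,c_\delta).$$
All nodes are distinct, and the size is $(\alpha-i)+(\beta-j)+(j+\delta)=\lambda-i$. Since $a_i\sim_{\lambda-i}b_j$, all required $(\lambda-i)$-links hold and the new tripod is bad. This again contradicts minimality.

**A forbidden minor.** Start at $y_0\in\{z,z'\}$. The links and (1) give, step by step, a walk $y_0,y_1,\dots,y_\alpha$ with $y_i\sim_{\lambda-i}a_i$. It ends at $a$, because $a$ has a unique color. The two walks, with their starting nodes removed, form a connected subset of $A^*$ that contains $a$ and is adjacent to both $z$ and $z'$. The same holds for $B^*$ and $C^*$.

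Add a node $\omega$ inside the common face of the anchors and join it to $a,b,c$. The graph remains planar. But $z,z',\omega$ and the three disjoint connected sets form a $K_{3,3}$ minor, a contradiction. ∎

### B.2 Short Fans Exist (Proposition 5)

Let $A$ be the set of anchors, and let $u\notin A$. A *$j$-fan* consists of $j$ paths from $u$ to $A$ that pairwise share only $u$. Let $F$ be a $j$-fan with $j\le2$, and put $S=V(F)\cup A$. We construct $S'\supseteq S$ with $|S'|\le2\Delta D|S|$ such that $G[S']$ contains a $(j+1)$-fan.

Let $Y=\mathcal N(S)\setminus S$, so $|Y|\le\Delta|S|$. Every node outside $S$ is within distance $D-1$ of $Y$ in $G-S$: follow a shortest path to $u$ and stop just before it enters $S$. Assign each node outside $S$ to a nearest node of $Y$ in $G-S$.

Fix a component $K$ of $G-S$. Call two nodes of $Y\cap K$ *close* if some nodes assigned to them are adjacent. Close nodes are joined in $K$ by a path of length at most $2D-1$. The closeness graph is connected because $K$ is. Taking these paths along a spanning tree gives a connected subset of $K$ that contains $Y\cap K$ and has at most $(2D-1)|Y\cap K|$ nodes.

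Let $S'$ be the union of $S$ and these subsets. Then
$$|S'|\le|S|+(2D-1)\Delta|S|\le2\Delta D|S|.$$

Suppose $G[S']$ has no $(j+1)$-fan. By Menger's theorem, some set $X$ of at most $j$ nodes other than $u$ meets every path from $u$ to $A$ in $G[S']$. It contains a node from each path of $F$, so $X\subseteq S$. By 3-connectivity, $G-X$ has a path from $u$ to $A$. Each maximal segment of this path outside $S$ has both ends in $Y\cap K$ for some $K$, so it can be rerouted inside $S'\cap K$. The result is a walk from $u$ to $A$ in $G[S']-X$, a contradiction.

A shortest path from $u$ to $A$ is a 1-fan with $|S|\le D+3$. Two applications of the construction give a fan with at most $4\Delta^2D^2(D+3)$ nodes, and hence fewer edges. ∎

### B.3 The Tube (Proposition 6)

Put $L=k^2r^3$. Take four paths $(u_i),(u'_i),(v_i),(v'_i)$ with $0\le i\le L$, called *rails*, and add all edges $u_iu'_i$ and $v_iv'_i$. Take two more paths $m_0,\dots,m_{kr^2}$ and $m'_0,\dots,m'_r$, called *lanes*. Add *spokes* as follows:

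- for each multiple $i$ of $r$, join $u_i$ and $v_i$ to $m_{\lfloor i/(kr)\rfloor}$;
- for each multiple $i$ of $kr^2$, join $u'_i$ and $v'_i$ to $m'_{\lfloor i/(k^2r^2)\rfloor}$.

Rail nodes have degree at most $4$, and lane nodes have degree at most $2k+2$.

**Planarity and connectivity.** Draw the six paths along a cylinder in the cyclic order $m,u,u',m',v',v$. All other edges join neighboring paths in an order-preserving way, so none cross. The faces are:

- two end hexagons;
- the squares between paired rails;
- the faces bounded by two consecutive spokes, a rail segment, and one lane node or lane edge.

Two faces of the last kind share at most a spoke, a lane node or a lane edge. A square meets any other face in at most a node or an edge, and so does an end hexagon. A plane graph whose faces are bounded by cycles and pairwise meet in at most a node or an edge is 3-connected [15].

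**Diameter.** From any rail node, at most $r+1$ steps reach the lane $(m_j)$. At most $r-1$ more steps reach a node $m_j$ with $r\mid j$. Three steps through $u_{jkr}$ and $u'_{jkr}$ reach the other lane, and at most $r$ more reach $m'_0$. So every node is within distance $3r+3$ of $m'_0$.

**Rounds.** Give $m_0,u_0,v_0$ unique labels, and give all other nodes a common label. These three nodes lie on an end hexagon. Let $\sigma$ be the graph automorphism that exchanges $u_i\leftrightarrow v_i$ and $u'_i\leftrightarrow v'_i$ and fixes the lanes.

We claim that $y\sim_t\sigma y$ for every rail node $y$ of index greater than $t$. This holds for $t=0$. If $y$ has index greater than $t+1$, each of its neighbors is either fixed by $\sigma$ or a rail node of index greater than $t$. So $\sigma$ preserves the round-$t$ colors of $y$ and its neighbors, which gives $y\sim_{t+1}\sigma y$. In particular, $u_L\sim_{L-1}v_L$. ∎

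### B.4 Completing Theorem 2

Apply Propositions 4 and 5 with $\chi^{(t_0)}$ as the initial coloring. At round $t=t_0+4\Delta^2D^2(D+3)$, all nodes of $G$ have distinct colors.

Suppose another graph has the same color multiset at round $t+1$. Then it has the same multiset at round $t$, and matching colors gives a bijection between the two node sets. This bijection preserves initial colors. It also preserves adjacency, because each round-$(t+1)$ color lists the round-$t$ colors of the neighbors. So the graphs are isomorphic.

For the lower bound, apply Proposition 6 with $k=\lfloor\Delta/2\rfloor-1$ and $r=\lfloor D/6\rfloor-1$. ∎
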